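# Probe Bounds for $\ell_2$ Neural Network Verification: The Optimal Radius Exponent at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine-image SDP-CROWN bounds a ReLU layer over the affine image of an ellipsoid, but its main theorem gives no tightness guarantee. We measure tightness by *radius loss*, the factor by which the attack radius must grow before a bound is attained. With $n$ inputs, we show that the affine-image bound and the dense SDP behind it can both lose $\Omega(\sqrt n/\log n)$. We then introduce probe bounds, which certify a ball from evaluations at polynomially many points. For one layer, our family contains the affine-image bound and loses $O(n^{1/4})$. For a convolution with fan-in $k$, it loses $O(k^{1/4})$ at every image size. For an entire network with $m$ neurons, we obtain loss $O((n\log(m+n))^{1/4})$, regardless of depth. The bounds are sound for all ReLU networks. Their loss is measured against a concave minorant of the objective, which is exact when upper bounding an input-convex network. Under the planted clique conjecture, no polynomial-time verifier improves the exponent $1/4$.

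## 1 Introduction

Bound propagation certifies a network by replacing its ReLUs with linear bounds, one layer at a time [2]. Against an $\ell_2$ adversary, bounds built from intervals can behave as if the attack radius were $\sqrt n$ times larger. SDP-CROWN [3] removed this factor when the preactivations fill a ball centered at zero. Chiu, Li, Zhang and Zhang [1] extended the bound to the affine image of an ellipsoid, with large empirical gains. Their main theorem establishes soundness only, and they leave enclosures that use several layers to future work.

We find that the factor $\sqrt n$ is still present, up to a logarithm. Solving the semidefinite program (SDP) exactly does not remove it. The SDP constrains only the *mean* squared length of the attack, so it admits rare, long attacks that switch on neurons the ball barely reaches.

This raises a question: *How much of the factor $\sqrt n$ can a polynomial-time verifier remove, and must the loss grow with depth?* We show that the loss can be reduced to about $n^{1/4}$ at any depth. The idea is to write every supporting gradient as a nonnegative combination of a few computable directions. Probing the objective along these directions bounds all such gradients at once.

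### 1.1 Contributions

Theorem 1 contains [1, Theorem 1] as a special case and adds a tightness guarantee. Theorem 2 treats all layers together.

| Bound | Radius loss | Result |
|---|---|---|
| Affine-image bound or dense SDP | $\Omega(\sqrt n/\log n)$ with $m=n^2$ | Proposition 1 |
| This work, one dense layer | $\le1+4n^{1/4}$ | Theorem 1 |
| This work, one convolutional layer | $\le1+23k^{1/4}$ | Theorem 1 |
| This work, one layer with a dense SDP | $\le1+24m^{1/6}$ | Corollary 1 |
| This work, any depth | $O((n\log(m+n))^{1/4})$ | Theorem 2 |
| Any polynomial-time verifier, under planted clique | cannot be $n^{1/4-\varepsilon}$ | Theorem 3 |

### 1.2 Related work

SDP verifiers [4] and their doubly nonnegative refinements [5, 6] are among the tightest known relaxations, but their exactness results concern special cases [3, 7]. Awasthi, Dutta and Vijayaraghavan [8] measured verifiers by radius inflation. For convex bodies given only by an oracle, the best polynomial-time factor for the Euclidean radius is of order $\sqrt{n/\log n}$ [9]. Theorem 2 avoids that barrier by reading the hidden neurons.

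Several ingredients have precedents. Matrix rows serve as test directions for sparse PCA [10] and for $2\to q$ norms [11, 12]. Corollary 1 follows the balance between row and spectral bounds in [10, 11]. Ben-Tal, El Housni and Goyal [13] obtain a fourth-root factor in robust optimization by dominating the nonnegative part of a ball with a simplex. Our Lemma 1 is an analogue for arbitrary affine images.

Theorem 2 uses a nonnegative slack factorization in the spirit of Yannakakis [14]. Our hardness reduction uses the entrywise products of adjacency rows that Błasiok et al. [15] used for clique recovery.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and $a_+=\operatorname{ReLU}(a)$ and $a_-=(-a)_+$ entrywise. The indicator vector of $S$ is $\mathbf 1_S$. Our algorithms are stated in exact real arithmetic.

## 2 Background

### 2.1 The verification problem

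Let $x^{(k)}=(W^{(k)}x^{(k-1)}+b^{(k)})_+$ for $k=1,\dots,N$. We seek a lower bound on $f=c^Tx^{(N)}$ over the inputs
$$x^{(0)}=x=\hat x+\operatorname{diag}(d_x)u,\qquad u\in\mathbb R^n,\quad\|u\|\le1 .$$
We regard all quantities as functions of $u$.

### 2.2 Affine-image SDP-CROWN

For one layer, put $A=W\operatorname{diag}(d_x)$ and $\hat z=W\hat x+b$. We drop constant neurons, so the rows $a_j^T$ of $A$ are nonzero. The domain considered in [1] is
$$\mathcal Z=\{z=\hat z+Au:\ \|u\|\le1,\ \|\operatorname{diag}(d_z)^{-1}Au\|\le1,\ \underline z\le z\le\overline z\}.$$

Let $\overline p_jz_j+\overline q_j$ be the chord of the ReLU over $[\underline z_j,\overline z_j]$. Take multipliers $\boldsymbol\lambda=(\lambda,\tau,l,\eta)$ with $\lambda,\tau,\eta\ge0$ and $l>0$, and define
$$M=A^T[\operatorname{diag}(\lambda)-\eta\operatorname{diag}(d_z)^{-2}]A,\qquad \Gamma(M)=\max_i\Big(M_{ii}+\sum_{j\ne i}\frac{l_j}{l_i}|M_{ij}|\Big)_+,$$
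$$\phi_j=\min\{c_j-g_j-\tau_j(\overline p_j-1)-\lambda_j\hat z_j,\ \ g_j+\tau_j\overline p_j+\lambda_j\hat z_j,\ \ 0\}.$$
For a diagonal matrix $Q$, set
$$h(c,g,\boldsymbol\lambda;Q)=-\tau^T\overline q-\frac12\Big[\eta+\Gamma(M+Q)+\sum_j\Big(\frac{\phi_j^2}{\lambda_j}-\lambda_j\hat z_j^2\Big)\Big].$$
Here $\phi_j^2/0$ is $0$ if $\phi_j=0$ and $+\infty$ otherwise. Theorem 1 of [1] states that $g^Tz+h(c,g,\boldsymbol\lambda;0)\le c^Tz_+$ on $\mathcal Z$.

## 3 Looseness in existing methods

A ReLU that must be bounded from below is usually replaced by a line $\alpha_jz_j$ with $\alpha_j\in[0,1]$. Making only this replacement defines the *concave minorant* $f_\alpha$. Start from $x^\uparrow=x^\downarrow=x$, and at each layer compute
$$z^\uparrow=W_+x^\uparrow-W_-x^\downarrow+b,\qquad z^\downarrow=W_+x^\downarrow-W_-x^\uparrow+b,$$
followed by $x^\uparrow=(z^\uparrow)_+$ and $x^\downarrow=\alpha\odot z^\downarrow$. At the output, set $f_\alpha=c_+^Tx^\downarrow-c_-^Tx^\uparrow$.

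By induction, $f_\alpha$ is concave and $f_\alpha\le f$. Equality holds if $c\le0$ and $W^{(k)}\ge0$ for $k\ge2$, that is, when $-f$ is an input-convex network [16].

**Radius loss.** Fix $\alpha$ and a linear part $\ell$, either $g^Tz$ or $g^Tx$. A valid lower bound $\ell+h$ on $f$ has *radius loss at most $D$* if
$$h\ \ge\ \min_{\|u\|\le D}\,(f_\alpha-\ell).\tag{1}$$
In particular, a bound with $\ell=0$ certifies radius $1$ whenever $f_\alpha\ge0$ up to radius $D$.

There are two reasons to compare with $f_\alpha$. Every instance of [1, Theorem 1] is already a lower bound on some $f_\alpha$ (Appendix A.1). Moreover, with $f$ in place of $f_\alpha$, every finite loss is NP-hard to achieve (Theorem 3(c)).

**Proposition 1.** *For every large $n$, there is a layer with $m=n^2$ neurons and $c=-\mathbf1$ with the following property. For every interval and ellipsoid containing its affine image, and all $g,\boldsymbol\lambda$,*
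$$\min_{z\in\mathcal Z}g^Tz+h(c,g,\boldsymbol\lambda;0)\ <\ \min_{\|u\|\le\sqrt n/(32\ln n)}f .$$
*The same inequality holds for the value of any moment relaxation that admits all distributions of exact triples $(u,z,z_+)$ with $\|u\|_\infty\le1$, $z\in[\underline z,\overline z]$ and $\mathbb E\|u\|^2\le1$.*

The second statement covers dense and doubly nonnegative SDPs that impose the ball through a trace constraint, with any linear or quadratic cuts valid on these intervals.

## 4 This work: probe bounds

We begin with one layer. Let $\hat p_j=1$ if $\hat z_j>0$ and $\hat p_j=0$ otherwise. With $t_j=|\hat z_j|$ and $\tilde a_j=(1-2\hat p_j)a_j$, each neuron splits into a linear part and a remainder:
$$(z_j)_+=\hat p_jz_j+(\tilde a_j^Tu-t_j)_+.\tag{2}$$

Partition the neurons into groups $J$. Let $P_J$ be the coordinate projection onto the inputs that group $J$ reads. For $\theta>0$, $w\in\mathbb R^m_+$ and $\sigma_J\ge0$, define
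$$v_{ij}=\frac12\Big(\theta\frac{\tilde a_i^T\tilde a_j}{\|a_i\|}+\frac{\|a_j\|}{\theta}\Big),\qquad U_J(r)=\max_{i\in J}\sum_{j\in J}w_j(rv_{ij}-t_j)_+,$$
$$\kappa_J=\max_{0\le r\le1}\{2U_J(r)-\sigma_Jr^2\}.$$
The number $v_{ij}$ averages a probe of length $\theta$ along row $i$ with an interval bound at radius $1/\theta$.

**Theorem 1.** *For any $c,g,y\in\mathbb R^m$ and any $\boldsymbol\lambda,\theta,w,\sigma$ as above, let*
$$h^+=h\Big(c+w,\ g+y+w\odot\hat p,\ \boldsymbol\lambda;\ \sum_J\sigma_JP_J\Big)+y^T\hat z-\|A^Ty\|-\frac12\sum_J\kappa_J .$$

*(a) We have $g^Tz+h^+\le c^Tz_+$ for all $z\in\mathcal Z$. Setting $w=y=0$ and $\sigma=0$ recovers [1, Theorem 1].*

*(b) Suppose that the rows of each group have rank at most $d$, and each input is read by at most $\Delta$ groups. For all $c,g,\alpha$, parameters with radius loss at most $1+4\Delta d^{1/4}$ can be found deterministically using $O(\log 2m)$ evaluations of $h^+$.*

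### 4.1 Integration with bound propagation

The offset $h^+$ can replace $h$ in the recursion of [1] at any layer. Since the old parameters remain available, the optimized bound cannot decrease. Given the Gram matrix of a group, sorting breakpoints computes $\kappa_J$ in $O(|J|^2\log 2|J|)$ operations. No SDP is solved.

For a dense layer, a single group gives loss $1+4n^{1/4}$. For a convolution with fan-in $k=c_{\rm in}k_hk_w$, tile the image by $k_h\times k_w$ rectangles. Group the neurons by the tile containing the top-left corner of their window. Each group reads at most four tiles, so $d\le4k$, $\Delta\le4$ and $|J|\le c_{\rm out}k_hk_w$. The loss is at most $1+23k^{1/4}$, and each evaluation takes time linear in the number of pixels.

### 4.2 Probing all layers at once

Layerwise losses can compound. We avoid this by letting the whole network choose the probes. Let $m$ now be the total number of neurons, and put
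$$F(u)=g^Tx-f_\alpha,\qquad K=16n(m+n),\qquad\theta=\tfrac18(n/\ln K)^{1/4}.$$
Draw $\xi_1,\dots,\xi_K$ independently and uniformly from $\{\pm1\}^n$. Write $\langle\cdot\rangle$ for the average over the $2K$ points $\xi=\pm\xi_k$.

1. Compute $F_1=\max_\xi F(\xi/\theta)$.
2. Record the *slacks* $s_0(\xi)=F_1-F(\xi/\theta)$ and $s_1(\xi),\dots,s_{2m}(\xi)$. The latter are the values $(z_j^\uparrow)_+$ and $(z_j^\uparrow)_-$ of all neurons at $u=\xi/\theta$.
3. For $j=0,\dots,2m$, form
$$\delta_j=\langle s_j\rangle+\frac{\max_\xi s_j(\xi)}{4m+2},\qquad u_j=-\frac{4\theta\,\langle s_j\xi\rangle}{\delta_j},$$
with $u_j=0$ if $\delta_j=0$. Compute $F_2=\max_jF(u_j)$.

**Theorem 2.** *If $\langle\xi\xi^T\rangle\succeq I/2$, then for every ReLU network with $n$ inputs and $m$ neurons, and all $c,g,\alpha$,*
$$g^Tx-\tfrac12(F_1+F_2)\ \le\ f\qquad\text{whenever }\|u\|\le1.$$
*With probability at least $2/3$, the sample satisfies this condition and, simultaneously for all such networks and all $c,g,\alpha$, every evaluated point has norm at most*
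$$D=8(n\ln K)^{1/4}.$$
*The bound then has radius loss at most $D$.*

The matrix condition and the norms can be checked, so we resample on failure. For an input-convex $-f$ and any threshold, the procedure with $g=0$ either proves that $f$ is at least the threshold on the unit ball, or returns a violating input with $\|u\|\le D$.

## 5 Optimality

The planted clique conjecture concerns $G(2n,1/2)$ with or without a randomly placed clique of size $\lceil(2n)^{1/2-\delta}\rceil$. It asserts that for no fixed $\delta>0$ can a randomized polynomial-time test distinguish the two cases with error tending to zero.

**Theorem 3.** *Fix $\varepsilon>0$, and consider single layers with $g=0$.*

*(a) Under the planted clique conjecture, no randomized polynomial-time verifier has radius loss $n^{1/4-\varepsilon}$, even for $c=-\mathbf1$, $m\le n^2$, and redundant interval and ellipsoid constraints.*

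*(b) Suppose the minimum in (1) is instead taken over $\hat z+D(\mathcal Z-\hat z)$, with arbitrary intervals containing $\hat z$. Then the conjecture also excludes loss $n^{3/8-\varepsilon}$, even for $c\le0$.*

*(c) If $f_\alpha$ is replaced by $f$ in (1), then achieving any finite loss is NP-hard.*

Thus the exponent in Theorems 1 and 2 is optimal, and neither stronger comparison admits it. Part (c) is a form of the known hardness of ReLU positivity [17].

## References

[1] H.-M. Chiu, H. Li, H. Zhang, R. Y. Zhang. Affine-image propagation for tight and scalable neural network verification. arXiv:2611.26978.

[2] K. Xu et al. Fast and complete: Enabling complete neural network verification with rapid and massively parallel incomplete verifiers. ICLR, 2021.

[3] H.-M. Chiu, H. Chen, H. Zhang, R. Y. Zhang. SDP-CROWN. ICML, 2025. arXiv:2506.06665.

[4] A. Raghunathan, J. Steinhardt, P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. NeurIPS, 2018.

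[5] R. Brown, E. Schmerling, N. Azizan, M. Pavone. A unified view of SDP-based neural network verification through completely positive programming. AISTATS, 2022.

[6] H. J. Zhang, A. Papalia, M. Everett, D. Rosen. (DNN)²: Doubly non-negative relaxations for deep neural networks. arXiv:2608.24743.

[7] R. Y. Zhang. On the tightness of semidefinite relaxations for certifying robustness to adversarial examples. NeurIPS, 2020.

[8] P. Awasthi, A. Dutta, A. Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. NeurIPS, 2019.

[9] A. Brieden et al. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.

[10] S. O. Chan, D. Papailiopoulos, A. Rubinstein. On the approximability of sparse PCA. COLT, 2016.

[11] L. Guth, D. Maldague, J. Urschel. Estimating the matrix $p\to q$ norm. arXiv:2311.07677.

[12] S. Hopkins, S. Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.

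[13] A. Ben-Tal, O. El Housni, V. Goyal. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. Mathematical Programming, 2020.

[14] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. JCSS, 1991.

[15] J. Błasiok, R.-D. Buhai, P. Kothari, D. Steurer. Semirandom planted clique and the restricted isometry property. arXiv:2404.14159.

[16] B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.

[17] V. Froese, M. Grillo, M. Skutella. Complexity of injectivity and verification of ReLU neural networks. COLT, 2025.

[18] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

## Appendix A. Proof of Theorem 1

### A.1 The affine-image inequality

For every real $z_j$, considering its two possible signs gives
$$c_j(z_j)_+-g_jz_j+\tau_j\big((z_j)_+-\overline p_jz_j\big)+\frac{\lambda_j}2(z_j-\hat z_j)^2\ \ge\ \phi_j|z_j|+\frac{\lambda_j}2(z_j^2+\hat z_j^2)\ \ge\ -\frac{\phi_j^2}{2\lambda_j}+\frac{\lambda_j\hat z_j^2}2.\tag{3}$$
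Also $u^T(M+Q)u\le\Gamma(M+Q)\|u\|^2$, because $2|u_iu_j|\le(l_j/l_i)u_i^2+(l_i/l_j)u_j^2$. Sum (3) and apply the chord bounds. For every $u\in\mathbb R^n$ with $z=\hat z+Au\in[\underline z,\overline z]$, we obtain
$$c^Tz_+-g^Tz-\frac12u^TQu\ \ge\ h(c,g,\boldsymbol\lambda;Q)+\frac\eta2\big(1-\|\operatorname{diag}(d_z)^{-1}Au\|^2\big)+\frac{\Gamma(M+Q)}2\big(1-\|u\|^2\big).\tag{4}$$

Suppose $c_j>0$ and $h$ is finite. The left side of (3) is then convex and attains its minimum. The optimality condition supplies a subgradient $\alpha_j\in[0,1]$ such that replacing $c_j(z_j)_+$ by $c_j\alpha_jz_j$ leaves the minimum unchanged. So (4) also holds with some $f_\alpha$ in place of $c^Tz_+$, as claimed in Section 3.

### A.2 Soundness

Write $F_J(u)=\sum_{j\in J}w_j(\tilde a_j^Tu-t_j)_+$.

**Lemma 1.** *For every $u$, we have $F_J(u)\le U_J(\|P_Ju\|)$.*

*Proof.* Let $S$ index the positive terms of $F_J(u)$. We may assume $S\neq\emptyset$. Put $a=\sum_Sw_j\tilde a_j$ and $L=\sum_Sw_j\|a_j\|>0$. Choose $i\in J$ to maximize $\mu=a^T\tilde a_i/\|a_i\|$. Then $\|a\|^2=\sum_Sw_ja^T\tilde a_j\le\mu L$. Hence $\mu\ge0$ and
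$$\|a\|\le\tfrac12(\theta\mu+L/\theta)=\sum_Sw_jv_{ij}.$$
With $r=\|P_Ju\|$, it follows that $F_J(u)\le r\|a\|-\sum_Sw_jt_j\le U_J(r)$. ∎

For $\|u\|\le1$, the lemma gives $2F_J(u)\le\kappa_J+\sigma_Ju^TP_Ju$. By (2),
$$c^Tz_+-g^Tz=\big[(c+w)^Tz_+-(g+y+w\odot\hat p)^Tz\big]+y^Tz-\sum_JF_J(u).$$
Apply (4) to the bracket with $Q=\sum_J\sigma_JP_J$, and use $y^Tz\ge y^T\hat z-\|A^Ty\|$. This proves part (a).

### A.3 Tightness

Choose
$$w=c_-,\qquad y=\alpha\odot c_+-w\odot\hat p-g,\qquad\lambda=\tau=0,\qquad\eta=0,\qquad l=\mathbf 1,\qquad\theta=(\pi d/2)^{1/4},$$
and a common value $\sigma_J=\sigma$. The first two arguments of $h$ become $c_+$ and $\alpha\odot c_+$, so $\phi=0$. Therefore
$$h^+\ge y^T\hat z-\|A^Ty\|-\tfrac12H(\sigma),\qquad H(\sigma)=\Delta\sigma+\sum_J\kappa_J(\sigma).$$

The right side of (1) equals $y^T\hat z-\Phi(D)$, where
$$\Phi(\rho)=\max_{\|u\|\le\rho}\Big\{\sum_JF_J(u)-y^TAu\Big\}.$$
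The function $\Phi$ is convex and nondecreasing, with $\Phi(0)=0$. It is therefore superadditive, and $s\Phi(\rho)\le\Phi(s\rho)$ for $s\ge1$. Since $\|A^Ty\|\le\Phi(1)$, it suffices to find $\sigma$ with $H(\sigma)/2\le\Phi(4\Delta d^{1/4})$.

**Allocating the radius.** Let $\sigma^*\ge0$ minimize the convex coercive function $H$. Let $r_J^-$ and $r_J^+$ be the smallest and largest maximizers defining $\kappa_J(\sigma^*)$. The right derivative of $H$ gives $\sum(r_J^-)^2\le\Delta$. If $\sigma^*>0$, the left derivative gives $\sum(r_J^+)^2\ge\Delta$.

Start with $r_J=r_J^-$. If $\sigma^*>0$, switch groups to $r_J^+$ one at a time until $\sum r_J^2\ge\Delta$. Each switch adds at most one. In both cases,
$$\sum_Jr_J^2\le\Delta+1,\qquad \tfrac12H(\sigma^*)\le\sum_JU_J(r_J).$$

**Attaining each group's bound.** For $\zeta$ uniform on the unit sphere of a subspace of dimension at most $d$, and $a$ in that subspace,
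$$\mathbb E|a^T\zeta|\ge\sqrt{2/(\pi d)}\,\|a\|.\tag{5}$$
Indeed, a standard Gaussian in the subspace is $\zeta$ times an independent length of mean at most $\sqrt d$. By convexity,
$$U_J(r)\le\frac12\max_{i\in J}F_J\Big(\frac{\theta r\tilde a_i}{\|a_i\|}\Big)+\frac12\sum_{j\in J}w_j\Big(\frac{r\|a_j\|}\theta-t_j\Big)_+.\tag{6}$$

Let $G_J(u)=F_J(u)+F_J(-u)=\sum_{j\in J}w_j(|a_j^Tu|-t_j)_+$. Take $\zeta$ in the row span of $J$. By (5) and Jensen's inequality, the last sum in (6) is at most $\mathbb E\,G_J(\theta r\zeta)$. Hence there is a point $u_J=P_Ju_J$ with
$$\|u_J\|\le\theta r_J,\qquad G_J(u_J)\ge U_J(r_J).$$

**Combining the groups.** Let $u=2\sum_J\epsilon_Ju_J$ with independent uniform signs. Each coordinate occurs in at most $\Delta$ terms, so always $\|u\|\le2\theta\sqrt{\Delta(\Delta+1)}$. Jensen's inequality conditional on $\epsilon_J$ gives
$$\mathbb EF_J(u)\ge\tfrac12G_J(2u_J)\ge G_J(u_J).$$
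The linear term has mean zero. Thus $H(\sigma^*)/2\le\Phi(2\sqrt2\,\theta\Delta)$.

**Finding $\sigma$.** We have $\Delta\sigma^*\le H(0)$ and $H(\sigma^*)\ge2\max_JU_J(1)\ge H(0)/m$. Try $\Delta\sigma=(4/5)^iH(0)$ for $i=0,1,\dots$, ending at the first value at most $H(0)/(4m)$. Rounding $\sigma^*$ up to this grid increases $\Delta\sigma$ by at most $H(\sigma^*)/4$, and increases no $\kappa_J$. The best grid point therefore satisfies
$$\tfrac12H(\sigma)\le\Phi\big(\tfrac54\cdot2\sqrt2\,\theta\Delta\big)\le\Phi(4\Delta d^{1/4}).\qquad∎$$

## Appendix B. Proof of Theorem 2

### B.1 A slack factorization

**Lemma 2.** *For every $u^*$, the function $F$ is an affine function plus a nonnegative combination of those functions $(z_j^\uparrow)_\pm$ that vanish at $u^*$.*

*Proof.* Functions of this form make up a convex cone $\mathcal C$, which contains the coordinates of $\pm x$. Suppose it contains the coordinates of $x^\uparrow$ and $-x^\downarrow$ at one layer. At the next layer, $z^\uparrow$ and $-z^\downarrow$ are nonnegative combinations of these, plus constants. They lie in $\mathcal C$, and so does $-x^\downarrow=\alpha\odot(-z^\downarrow)$.

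If $z_j^\uparrow(u^*)\ge0$, then $x_j^\uparrow=z_j^\uparrow+(z_j^\uparrow)_-\in\mathcal C$. Otherwise $x_j^\uparrow=(z_j^\uparrow)_+\in\mathcal C$. Finally, $F=g^Tx+c_-^Tx^\uparrow+c_+^T(-x^\downarrow)\in\mathcal C$. ∎

### B.2 Soundness

Fix $\|u^*\|\le1$. Let $a^Tu+a_0$ be the affine function from Lemma 2. It is at most $F$ everywhere and equals $F$ at $u^*$. On the sample, the lemma gives coefficients $\mu_j\ge0$, with $\mu_0=1$, such that
$$P-a^T\xi/\theta=\sum_{j=0}^{2m}\mu_js_j(\xi),\qquad P=F_1-a_0.\tag{7}$$

Averaging gives $\sum_j\mu_j\langle s_j\rangle=P\ge0$. The left side of (7) is nonnegative at both $\xi$ and $-\xi$, so it is at most $2P$. Hence $\mu_j\max_\xi s_j\le2P$ for each of the $2m+1$ indices, and
$$\sum_j\mu_j\delta_j\le2P .$$

Multiply (7) by $-4\theta\xi$ and average. With $\Sigma=\langle\xi\xi^T\rangle$, this yields
$$4\Sigma a=\sum_j\mu_j\delta_ju_j .$$
Let $P'=\max_ja^Tu_j\le F_2-a_0$. Taking the inner product with $a$ gives
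$$2\|a\|^2\le4a^T\Sigma a\le P'\sum_j\mu_j\delta_j .$$
Thus $P'>0$ if $a\ne0$, while $P'=0$ if $a=0$. In both cases $\|a\|^2\le PP'$. Therefore
$$F(u^*)\le a_0+\|a\|\le a_0+\tfrac12(P+P')\le\tfrac12(F_1+F_2).$$
Together with $f_\alpha\le f$, this proves soundness.

### B.3 Tightness

**Lemma 3.** *Let $\xi_1,\dots,\xi_K$ be independent and uniform in $\{\pm1\}^n$, with $K\ge3$. With probability at least $1-1/(K-1)$, every index set $S$ satisfies*
$$\Big\|\sum_{k\in S}\xi_k\Big\|\le4\sqrt{n|S|}+4|S|\sqrt{\ln K}.$$

*Proof.* Take a $1/2$-net of the unit sphere with at most $5^n$ points. Fix a net point and a set of size $s$. By Hoeffding's inequality, the inner product of the point with the sum exceeds $\sqrt{2s(n\ln5+2s\ln K)}$ with probability at most $5^{-n}K^{-2s}$. The total failure probability is at most $\sum_{s\ge1}K^{-s}$. The norm of a vector is at most twice its largest inner product with the net, which gives the bound. ∎

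Since $\mathbb E\|\Sigma-I\|_F^2\le n^2/K\le1/16$, Markov's inequality gives $\Sigma\succeq I/2$ with probability at least $3/4$. As $K\ge32$, this event and that of Lemma 3 hold together with probability at least $2/3$. Neither depends on the network.

Assume both events. For $\delta_j>0$, the vector $\langle s_j\xi\rangle/\delta_j$ is the difference of two sums $\sum_k\omega_k\xi_k$, with $\omega_k=s_j(\pm\xi_k)/(2K\delta_j)$. In each sum,
$$0\le\omega_k\le\frac{2m+1}K\le\frac1n,\qquad\sum_k\omega_k\le1 .$$
Such weights are convex combinations of the vectors $\mathbf1_S/n$ with $|S|\le n$. By Lemma 3, each sum has norm at most $4+4\sqrt{\ln K}\le8\sqrt{\ln K}$. Hence
$$\|u_j\|\le64\theta\sqrt{\ln K}=D,\qquad\|\xi/\theta\|=\sqrt n/\theta=D.$$
So $F_1$ and $F_2$ are values of $F$ in the ball of radius $D$, which proves (1). ∎

## Appendix C. Extension: loss in terms of the width

Inequality (4), and hence Theorem 1(a), remains valid if $\Gamma(\cdot)$ is replaced by $\lambda_{\max}(\cdot)_+$. The dense SDP alone loses $\Omega(m^{1/4}/\log m)$ by Proposition 1. Adding probes improves this exponent too.

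**Corollary 1.** *With this replacement, for all $c,g,\alpha$ there are parameters in Theorem 1 with radius loss at most $1+24m^{1/6}$.*

*Proof.* Use one group, $\sigma=\eta=0$, $\tau=0$ and $\theta=m^{1/6}$. Keep $y$ and $\Phi$ from Appendix A.3. Put $\omega=c_-$ and
$$\Psi=\max_{\|u\|\le4\theta}\sum_j\omega_j(|a_j^Tu|-t_j)_+\le2\Phi(4\theta).$$

Consider the neurons with $\omega_j>0$ and $\|a_j\|>\theta t_j$. Let $S$ contain the $\lceil\theta^4\rceil$ of them with largest $\omega_jt_j$, or all of them if there are fewer. Let $T$ contain the rest of them. The rows in $S$ have rank at most $2\theta^4$, so (5) gives
$$\Psi\ge\sum_S\omega_j(2\|a_j\|/\theta-t_j)\ge\sum_S\omega_j\|a_j\|/\theta\ge\sum_S\omega_jt_j.$$
It follows that $\sum_T\omega_jt_j\le(m/\theta^4)\Psi=\theta^2\Psi$.

Outside $T$, take $w_j=\omega_j$ and $\lambda_j=0$. On $T$, take $w_j=0$ and $\lambda_j=\omega_j/\beta_j$ with $\beta_j>0$. Only $S$ contributes to the last sum in (6), so $\kappa/2\le\Psi$. Substitution gives $h^+=y^T\hat z-\|A^Ty\|-\kappa/2-R(\beta)$, where
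$$R(\beta)=\sum_T\omega_j(\beta_j/2-t_j)_++\frac12\lambda_{\max}\Big(\sum_T\frac{\omega_j}{\beta_j}a_ja_j^T\Big).$$

By the minimax theorem, there is $X\succeq0$ of trace one such that, with $\nu_j=(a_j^TXa_j)^{1/2}$,
$$\inf R=\sum_T\omega_j\inf_{\beta_j>0}\Big\{(\beta_j/2-t_j)_++\frac{\nu_j^2}{2\beta_j}\Big\}.$$
If $\theta\nu_j<t_j$, the choice $\beta_j=2t_j$ costs at most $\omega_jt_j/(4\theta^2)$. These terms total at most $\Psi/4$. On the remaining set $T'$, letting $\beta_j\to\nu_j$ costs at most $\omega_j\nu_j$.

Write $X=\sum_i\mu_iq_iq_i^T$ with orthonormal $q_i$. Let $\zeta=\sum_i\epsilon_i\sqrt{\mu_i}\,q_i$ with independent uniform signs. Then $\|\zeta\|=1$, and Khintchine's inequality gives $\mathbb E|a_j^T\zeta|\ge\nu_j/2$. Hence
$$\Psi\ge\sum_{T'}\omega_j(2\theta\nu_j-t_j)\ge\sum_{T'}\omega_j\nu_j.$$
So $\inf R\le5\Psi/4$. Since $\Psi>0$ whenever $T\neq\emptyset$, some $\beta$ has $R(\beta)\le2\Psi$. Then $\kappa/2+R\le3\Psi\le\Phi(24\theta)$, and superadditivity finishes the proof. ∎

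## Appendix D. Proofs of the lower bounds

### D.1 Proof of Proposition 1

Take vectors satisfying Lemma 3 with $K=m=n^2$. Set
$$a_j=\xi_j/\sqrt n,\qquad t=\frac1{2\sqrt{\ln m}},\qquad\hat z=-t\mathbf1,\qquad\rho=\frac{\sqrt n}{16\ln m}.$$
If $\|u\|\le\rho$ and $s$ neurons are active, Lemma 3 gives
$$-f\le4\rho\sqrt s-\frac{ts}2\le\frac{8\rho^2}t=\frac n{32t\ln^2m}.\tag{8}$$

Let $\zeta$ be a standard Gaussian vector. The event $E=\{\|\zeta\|_\infty\le1/t,\ \|A\zeta\|_\infty\le1/t\}$ fails with probability at most $4/m$. Toss an independent coin with success probability $1/(nt^2)$. Put $u=t\zeta$ if the coin succeeds and $E$ holds, and $u=0$ otherwise.

Then $\mathbb Eu=0$, $\mathbb E\|u\|^2\le1$ and $\|u\|_\infty\le1$. Also $|a_j^Tu|\le1=\|a_j\|$, so $z$ lies in every interval containing the affine image. Since $\Pr(a_j^T\zeta\ge2)>0.022$, for large $n$ we have
$$\mathbb E[-f]\ge m\cdot\frac1{nt^2}\cdot\frac t{50}=\frac n{50t}.$$
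This exceeds (8), which proves the claim about moment relaxations.

An ellipsoid containing the affine image satisfies $\|\operatorname{diag}(d_z)^{-1}Au\|\le\|u\|$ for all $u$. Taking expectations in (4) with $Q=0$ therefore gives $g^T\hat z+h\le\mathbb Ef$. Since $\hat z\in\mathcal Z$, the first claim follows. ∎

### D.2 Proof of Theorem 3

We use the following consequence of the Rudelson–Vershynin restricted isometry theorem [18, Theorem 12.31]. Let $W\in\{\pm1\}^{m\times n}$ have independent, identically distributed columns with second-moment matrix $I$. There is an absolute constant $C$ such that, if $n\ge Cq\ln^4m$, then with probability at least $1-m^{-\ln^3m}$,
$$\|W^T\mathbf1_S\|^2\le2n|S|\qquad\text{for all }|S|\le q.\tag{9}$$
A randomized verifier can be given vanishing error by taking the median of repeated runs.

**(a)** We may assume $\varepsilon<1/4$. Put $\delta=\varepsilon/2$, $k=\lfloor(2n)^{1/2-\delta}/3\rfloor$ and $q=\binom k2$. Split the vertices into two halves. Let $B\in\{\pm1\}^{n\times n}$ be the signed adjacency matrix between them. Give $W$ one row $B_i\odot B_{i'}$ for each pair $i<i'$, and let
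$$f(x)=-\sum_j(W_jx-1/3)_+ .$$

In the planted case, with high probability the two halves contain sets $C_L,C_R$ of $k$ clique vertices. At $x=\mathbf1_{C_R}/k$, at least $q$ rows satisfy $W_jx=1$. So $f(x)\le-2q/3$, and $\|x\|=k^{-1/2}$.

In the null case, the columns of $W$ are independent, and distinct pair products are orthonormal. Thus (9) holds with high probability. Let $r_0=\frac13\sqrt{q/(2n)}$. For $\|x\|\le r_0$ and $|S|\le q$, we get $\sum_SW_jx\le q/3$. Fewer than $q$ neurons can then be active, so $f(x)\ge-q/3$.

Run the verifier on the ball of radius $1/\lfloor\sqrt k\rfloor$ about zero. It separates the two cases whenever $D\le r_0\lfloor\sqrt k\rfloor=\Theta(n^{1/4-3\delta/2})$. This includes $D=n^{1/4-\varepsilon}$.

**(b)** Add inputs $x'\in\mathbb R^n$, and take the unit ball about zero in $\mathbb R^{2n}$. Add neurons with $c_j=0$ whose intervals impose
$$0\le x,x'\le\mathbf1/k,\qquad\mathbf1^Tx\le1,\quad\mathbf1^Tx'\le1,\qquad kx-B^Tx'\le\nu\mathbf1 .$$
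Here $\nu$ is a rational number between $2\sqrt{\ln n/k}$ and $3\sqrt{\ln n/k}$. All other interval endpoints and the ellipsoid are chosen to be redundant.

In the planted case, $(x,x')=(\mathbf1_{C_R},\mathbf1_{C_L})/k$ is feasible with high probability. Indeed, $(B^Tx')_i=1$ at clique vertices. At each other vertex, Hoeffding's inequality gives $(B^Tx')_i\ge-\nu$ except with probability $n^{-2}$.

In the null case, apply Hoeffding's inequality to the at most $(n+1)^{2k}$ pairs of sets of size at most $k$. With high probability, all satisfy $\mathbf1_T^TB\mathbf1_S\le3k^{3/2}\sqrt{\ln n}$. Feasible $x$ and $x'$ are convex combinations of vectors $\mathbf1_S/k$ with $|S|\le k$. Multiplying the last constraint by $x^T$ therefore gives
$$k\|x\|^2\le x'^TBx+\nu\le6\sqrt{\ln n/k}.$$
So the domain remains within $\|x\|\le r_0$ after dilation by a factor of order $n^{3/8-7\delta/4}/\ln^{1/4}n$. For large $n$, this exceeds $(2n)^{3/8-\varepsilon}$, and the verifier again separates the cases.

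**(c)** Given a graph with edge set $E$ and an integer $k$, define
$$f=2k|x_0|+\sum_i\deg(i)\big(\max\{|x_i|,|x_0|\}-|x_0|\big)-\sum_{\{i,j\}\in E}|x_i-x_j| .$$
Since $2\max\{|a|,|b|\}=|a+b|+|a-b|$, this is a single ReLU layer without biases. Clipping $x_i$ to $[-|x_0|,|x_0|]$ does not increase $f$. On the resulting cube, the minimum is $2|x_0|(k-\operatorname{MaxCut})$.

By homogeneity, the minimum of $f$ over any ball about zero is $0$ if $\operatorname{MaxCut}\le k$, and is negative otherwise. A verifier with finite loss thus decides Max-Cut. ∎

## Appendix E. Limitations

We report no experiments. The constants are not optimized, and the proved gains are worst-case and asymptotic. Theorem 2 uses $O(n(m+n))$ forward passes, far more than one round of bound propagation.

For weights of mixed sign, our guarantees do not control $f-f_\alpha$. In a deep network this gap can be large, so one should keep the better of Theorem 2 and the recursion of Section 4.1. We do not claim that the logarithm in Theorem 2 or the width exponent in Corollary 1 is optimal.
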